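# Noise Amplification in Tunable Observers for multi-output triangular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single-output triangular system of order $n$, a high-gain observer with convergence rate $\sigma$ amplifies measurement noise by a factor of order $\sigma^{n-1}$. We show that with two outputs the exponent can be exponential in $n$. For $n=16,24,\dots$ we give a bilinear system with $n$ states, two outputs and $n/4-2$ bounded inputs which is observable for every input. Every observer for it with rate $\sigma$ and polynomial peaking has, for the worst input, a noise gain at least of order $(\sigma/\log\sigma)^{3^{n/8}-2}$.

More generally, we attach a linear program to each triangular pattern of Lipschitz couplings. The observer of Astolfi and Praly, with non-diagonal scalings, achieves the exponents given by this program. For the bilinear system with that pattern, these exponents are optimal among all observers with polynomial peaking if the chains of integrators are vector valued. If the chains are scalar, they are optimal among polynomially bounded constant-gain designs with a quadratic Lyapunov function.

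**Index Terms.** High-gain observer, multi-output systems, uniform observability, measurement noise, fundamental limitations.

## I. Introduction

Semi-global output feedback usually relies on a tunable observer, that is, one whose convergence rate $\sigma$ can be chosen at will. Speed is paid for by sensitivity to measurement errors. This matters even with perfect sensors. In the robust regulation scheme of Astolfi and Praly [1], the mismatch between the outputs of the process and of its model enters the observer as noise would.

With one output the price is well understood [2], [3]. For a triangular Lipschitz system of order $n$, the gains are proportional to $\sigma,\dots,\sigma^n$, and noise is amplified by $\sigma^{n-1}$. This is the cost of differentiating a signal $n-1$ times, whose limits are governed by Kolmogorov's inequalities [4], [5].

With several outputs, many sufficient conditions are available. Bornard and Hammouri introduced linear inequalities on the powers of the gain, and graph conditions on the couplings [6], [7], [8]. Block structures are treated in [9], [10], [11]. In [11] the powers grow geometrically with the number of blocks. The conditions of [1, Assumption 4] allow general scaling matrices, provided they are bounded by some power $d$ of the rate.

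These works leave open whether large powers come from the design or from the system. For one output, other architectures do reduce the powers in the gains [12]. We know of no lower bound on the noise exponent of such systems beyond the one inherited from differentiation, which is at most $n-1$.

We prove that large powers are intrinsic, already with two scalar outputs. For this we attach a linear program to the couplings of a system. Its least solution gives the time scales of an observer of the form proposed in [1]. It also gives the frequencies of a large trajectory with a small output, which limits what observers can do. With $\mu$ the largest exponent given by the program, we obtain the following.

- The conditions of [1] hold for every triangular pattern, including patterns for which one time scale per output is not enough. For the associated bilinear system, the best $d$ lies between $\mu/2$ and $\mu$.
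- For that system with vector-valued chains, no observer with polynomial peaking has better noise exponents.
- Over patterns with $n$ nodes, the largest $\mu$ is $3^{n/3+o(n)}$.
- With scalar chains, other observers can be exponentially better on some systems. Yet on a system with two outputs, none with polynomial peaking has an exponent below $3^{n/8}-2$.

The coupling inequalities in our program are of the type used in [6]. We replace weights that are affine along each chain by concave ones, which mirror Kolmogorov's inequalities. The accumulated loss in a cascade of differentiators is discussed in [5]; here a loss of this kind is forced by the system. The use of two indistinguishable trajectories is standard in optimal recovery [13].

Section II states the assumptions and the results. Sections III and IV construct the weights and the observer. Section V contains the proofs, and Section VI treats the block-triangular form as an illustration.

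### Notations

$|\cdot|$ is the Euclidean norm or the induced matrix norm. For an input $u$, it is the Euclidean norm of all its entries. We write $\iota=\sqrt{-1}$ and $\operatorname{cond}Q=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. The letter $c$ denotes positive constants which may change from line to line. They may depend on the system and on other fixed data, but never on $\ell$, $\sigma$ or $T$.

## II. Speed against Noise with Several Outputs

### A. Problem Statement and Assumptions

Take $p$ chains of lengths $n_1,\dots,n_p$. A *node* is a pair $\alpha=(i,k)$ with $1\le k\le n_i$, and there are $n=\sum n_i$ nodes. We put $\alpha^+=(i,k+1)$ and call $(i,n_i+1)$ an *end point*. Each node carries a state $x_\alpha\in\mathbb R^q$, and $x_{i,n_i+1}=0$. We study

$$\dot x_\alpha=x_{\alpha^+}+\varphi_\alpha(x,u),\qquad y=(x_{1,1},\dots,x_{p,1})+v, \tag{1}$$

also written $\dot x=Ax+\varphi(x,u)$, $y=Cx+v$. The noise $v$ is measurable and locally bounded. The input is known and measurable, with $|u|\le\bar u$ for a fixed, arbitrary $\bar u>0$.

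A *pattern* $E$ assigns to each node $\alpha$ a set $E_\alpha$ of nodes.

**Assumption 1.** The function $\varphi$ is continuous and there is $\Lambda$ such that, for all $x,x'$ and $|u|\le\bar u$,
$$|\varphi_\alpha(x,u)-\varphi_\alpha(x',u)|\le\Lambda\sum_{\beta\in E_\alpha}|x_\beta-x'_\beta| .$$

**Assumption 2.** The nodes can be given ranks in $\{0,\dots,n-1\}$, with rank $0$ for the nodes $(i,1)$, so that whenever $\alpha^+$ is a node, its rank exceeds those of $\alpha$ and of all $\beta\in E_\alpha$.

Under Assumption 2 the states can be recovered one after the other. The last equation of each chain is unrestricted. The lower bounds concern the bilinear system

$$\Sigma_E:\qquad \dot x_\alpha=x_{\alpha^+}+\sum_{\beta\in E_\alpha}u_{\alpha\beta}\,x_\beta,\qquad\text{in short}\quad \dot x=\mathcal A(u)x,$$

whose inputs are the entries of the $q\times q$ matrices $u_{\alpha\beta}$. It satisfies Assumption 1.

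**Remark 1.** Assumption 2 cannot be dropped (compare [7]). On the nodes with $k\ge2$, draw arcs from $\alpha^+$ to $\alpha$ and to the elements of $E_\alpha$. If the assumption fails, this graph has a cycle. In each chain met by the cycle, let $\alpha^+=(i,k_i)$ be the lowest node of the cycle. The cycle leaves it towards some $\beta\in E_\alpha$. Using first components only, put $x_{i,k}=(1+t)^{n_i-k}/(n_i-k)!$ for $k\ge k_i$ and $u_{\alpha\beta}=-x_{\alpha^+}/x_\beta$, and set everything else to zero. This is a nonzero solution of $\Sigma_E$ on $[0,1]$, for some bounded input, with $Cx\equiv0$.

By an *observer* we mean any rule which computes $\hat x(t)$ from the record of $(u,y)$ on $[0,t]$. No regularity or finite dimension is required. A family of observers has *rate* $\sigma$ and *noise gains* $g_\alpha(\sigma)$ if, for all inputs, solutions and noises,

$$|x_\alpha(t)-\hat x_\alpha(t)|\le\sigma^{D}e^{-\sigma t}|x(0)|+g_\alpha(\sigma)\sup_{[0,t]}|v| . \tag{2}$$

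The peaking exponent $D\ge0$ is arbitrary but independent of $\sigma$.

We also use a quantity which does not refer to an observer. Let $\Gamma_\alpha(T)$ be the least constant such that any two solutions with the same input satisfy
$$|x_\alpha(T)-x'_\alpha(T)|\le\Gamma_\alpha(T)\sup_{[0,T]}|Cx-Cx'| .$$
For $\Sigma_E$ it yields a *window observer*. Return $0$ until time $T=1/\sigma$. Afterwards, return the current state of a solution whose output is closest to $y$ in the supremum norm on $[t-T,t]$. For large $\sigma$, this gives (2) with $D=1$ and $g_\alpha=2\Gamma_\alpha(1/\sigma)$.

We now recall [1, Assumption 4], which we call **conditions (O)**. They ask for coordinates $\chi=\Phi(x)$ near the origin, with $\Phi$ a $C^1$ diffeomorphism and $\Phi(0)=0$. In these coordinates the dynamics read $\dot\chi=\bar A(u)\chi+B(\chi,u)$ and the output is $\bar C\chi$. They also ask for matrices $K(u)$, $P>0$, $L_\ell,M_\ell,N_\ell$ and numbers $\nu,d>0$, $c_\ell\to0$ such that, for $|u|\le\bar u$ and on compact sets,

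$$P(\bar A-K\bar C)+(\bar A-K\bar C)^\top P\le-2\nu P,\quad \bar AL_\ell=L_\ell M_\ell\bar A,\quad N_\ell\bar CL_\ell=\bar C, \tag{O3}$$
$$M_\ell P^{-1}\text{ is symmetric},\qquad\lambda_\ell:=\lambda_{\min}(M_\ell P^{-1})\to\infty, \tag{O4}$$
$$\lambda_\ell^{-d}I\le\Pi_\ell:=L_\ell M_\ell P^{-1}L_\ell^\top\le\lambda_\ell^{d}I, \tag{O5}$$
$$|P^{1/2}(L_\ell M_\ell)^{-1}[B(\chi,u)-B(\chi',u)]|\le c_\ell|P^{1/2}L_\ell^{-1}(\chi-\chi')| . \tag{O7}$$

By [1, Lemma 2], the gain $L_\ell M_\ell K(u)N_\ell$ then gives an observer whose rate is proportional to $\lambda_\ell$.

### B. Main results

Consider real weights $w$ on the nodes and end points. Their *slopes* are $s_\alpha=w_{\alpha^+}-w_\alpha$, and the slope at an end point is $1$ by convention. For a real number $\eta$, impose for all $i$, all nodes $\alpha$ and all $\beta\in E_\alpha$

$$w_{i,1}=0,\qquad s_\alpha\ge s_{\alpha^+},\qquad w_{\alpha^+}\ge w_\beta+\eta . \tag{3}$$

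Under Assumption 2, the system (3) with $\eta=0$ has a componentwise least solution (Lemma 1). It is found by the linear program which minimizes the sum of the weights. From now on $w$ denotes this solution, and $\mu$ is its maximum over the nodes.

**Proposition 1.** Suppose Assumptions 1 and 2 hold.

(a) There are $\gamma>0$ and constant matrices $G_\ell$, $\ell\ge1$, such that the observer
$$\dot{\hat x}=A\hat x+\varphi(\hat x,u)+G_\ell(y-C\hat x) \tag{4}$$
satisfies, at every node,
$$|x_\alpha(t)-\hat x_\alpha(t)|\le c\,\ell^{w_\alpha}\Big(e^{-\gamma\ell t}|x(0)-\hat x(0)|+\sup_{[0,t]}|v|\Big).$$

(b) $\Gamma_\alpha(T)\le c\,T^{-w_\alpha}$ for $0<T<1$.

(c) For every $d>\mu$, conditions (O) hold for large $\ell$, with $\Phi$ the identity.

*Proof:* See Section V-A.

For vector-valued chains these exponents cannot be improved.

**Proposition 2.** Let $q\ge2$ and let $E$ satisfy Assumption 2. For $\Sigma_E$ we have $\Gamma_\alpha(T)\ge c\,T^{-w_\alpha}$ for $0<T<1$. Every family of observers satisfying (2) has, for large $\sigma$,
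$$g_\alpha(\sigma)\ge c\,(\sigma/\log\sigma)^{w_\alpha}.$$

*Proof:* See Section V-B.

Next comes the example with two scalar outputs. Its $n=8J$ scalar states are arranged in groups $j=1,\dots,J$:

$$\begin{aligned}
\dot x_{[j,k]}&=x_{[j,k+1]},\qquad 1\le k\le7,\\
\dot x_{[j,8]}&=x_{[j+2,1]}+u_{2j-1}\,x_{[j+1,7]}+u_{2j}\,x_{[j+1,8]},\\
y&=(x_{[1,1]},x_{[2,1]})+v .
\end{aligned} \tag{5}$$

Terms with a group index above $J$ are omitted. The odd groups form one chain and the even groups form another. Ranking the unmeasured nodes lexicographically shows that Assumption 2 holds. So (5) is observable for every input and satisfies conditions (O).

**Proposition 3.** Let $J\ge2$. For (5) we have $\Gamma_{[J,8]}(T)\ge c\,T^{-(3^J-2)}$ for $0<T<1$. Every family of observers satisfying (2) has, for large $\sigma$,
$$g_{[J,8]}(\sigma)\ge c\,(\sigma/\log\sigma)^{3^{J}-2}.$$

*Proof:* See Section V-C.

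For designs based on a quadratic Lyapunov function, the program governs scalar chains too.

**Proposition 4.** Let $q\ge1$, let $E$ satisfy Assumption 2, and consider $\Sigma_E$.

(a) If conditions (O) hold, with any choice of $\Phi$ and of the matrices, then $d\ge\mu/2$.

(b) Let constant matrices $G_\sigma$ and $Q_\sigma>0$ satisfy $|G_\sigma|+\operatorname{cond}Q_\sigma\le\sigma^D$ and
$$x^\top Q_\sigma(\mathcal A(u)-G_\sigma C)x\le-\sigma\,x^\top Q_\sigma x\qquad\forall x,\ \forall|u|\le\bar u . \tag{6}$$
Then the noise gains of the observer (4), with gain $G_\sigma$ and $\hat x(0)=0$, satisfy
$$\liminf_{\sigma\to\infty}\ \log g_\alpha(\sigma)/\log\sigma\ \ge\ w_\alpha .$$
The observers of Proposition 1 are in this class and attain the bound.

*Proof:* See Section V-D.

**Proposition 5.** Under Assumption 2, $\mu\le3^{n/3}-1$, and $\mu=n-1$ if $p=1$. The largest $\mu$ over all such patterns with $n$ nodes is $3^{n/3+o(n)}$.

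*Proof:* See Section V-E.

**Remark 2.** As in [1, Assumption 1], the observer has to work for all bounded inputs. The inputs in our lower bounds are smooth and as small as desired, but they oscillate rapidly. We claim no such bound for a closed loop which avoids these inputs.

## III. Choice of the Weights

With $\operatorname{rk}$ the rank in Assumption 2, put $z_\alpha=2^n-2^{n-\operatorname{rk}\alpha}$ on nodes and $z=2^n$ on end points.

**Lemma 1.** Under Assumption 2, $z$ solves (3) with $\eta=1$. For each $\eta\le0$, (3) has a least solution $w(\eta)$, and:

(i) $w+\eta z\le w(\eta)\le w$;

(ii) if the slopes of $w(\eta)$ satisfy $s_\alpha>s_{\alpha^+}$, then $w_{\alpha^+}(\eta)=w_\beta(\eta)+\eta$ for some $\beta\in E_\alpha$.

*Proof:* Let $\delta=2^n-z$. It is at least $2$ on nodes. Moreover $\delta_{\alpha^+}\le\delta_\alpha/2$, and $\delta_{\alpha^+}\le\delta_\beta/2$ for $\beta\in E_\alpha$. Hence $z_{\alpha^+}\ge z_\beta+1$. The slope of $z$ at $\alpha$ lies in $[\delta_\alpha/2,\delta_\alpha]$, so the slopes are nonincreasing and at least $1$. Thus $z$ solves (3) for every $\eta\le1$.

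Each inequality in (3) bounds $w_{\alpha^+}$ from below by a nondecreasing function of the other weights. So the componentwise minimum of two solutions is a solution. The solutions form a closed set of nonnegative vectors, and one with minimal sum is therefore the least.

For (i), note that $w$ solves (3) for $\eta$, and that $w(\eta)-\eta z$ solves it for $0$. If (ii) failed, all the lower bounds on $w_{\alpha^+}(\eta)$ would be strict, and this weight could be lowered. ∎

By (ii), the weight $w$ of an end point is at most $\mu+1$.

## IV. Observer Design

### A. Several time scales in one chain

The usual scalings for a scalar chain of length $\kappa$ are $L=\operatorname{diag}(1,\ell,\dots,\ell^{\kappa-1})$ and $M=\ell I$. We need a different speed at each node. A diagonal $M$ would in general violate the symmetry in (O4), so we take it triangular.

In this section, $A$ and $C$ are the matrices of one scalar chain. Choose $K$, $\nu>0$ and $P=R^\top R$, with $R$ upper triangular and invertible, such that
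$$P(A-KC)+(A-KC)^\top P\le-2\nu P .$$
Given $\omega_1\ge\dots\ge\omega_\kappa\ge\ell>0$, put $a_1=1$, $a_{k+1}=\omega_ka_k$, $\Omega=\operatorname{diag}(\omega_k)$, $\Theta=\operatorname{diag}(a_1,\dots,a_\kappa)$, and

$$M=R^{-1}\Omega R,\qquad L=\operatorname{col}\big(C,\ CMA,\ \dots,\ C(MA)^{\kappa-1}\big). \tag{7}$$

**Lemma 2.** We have $AL=LMA$ and $CL=C$. The matrix $MP^{-1}$ is symmetric and at least $\ell P^{-1}$. The matrices $\Theta^{-1}L$ and $(\Theta\Omega)^{-1}LM$, and their inverses, are bounded by a constant depending only on $R$.

*Proof:* The matrix $MA$ is strictly upper triangular, so $(MA)^\kappa=0$. The two identities follow row by row. Also $MP^{-1}=R^{-1}\Omega R^{-\top}\ge\ell P^{-1}$.

Write $M=\Omega H$ with $H=(\Omega^{-1}R^{-1}\Omega)R$. Since $\omega_l/\omega_k\le1$ for $l\ge k$, the matrix $H$ is bounded. It is upper triangular with unit diagonal.

Call a row vector *$k$-normal* if its entries before the $k$-th vanish, its $k$-th entry is $1$, and it is bounded in terms of $R$ only. If $\pi$ is $k$-normal, so are $\pi\Omega/\omega_k$ and $\pi M/\omega_k$. For $k<\kappa$, the vector $\pi MA/\omega_k$ is then $(k+1)$-normal.

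Since $C$ is $1$-normal, induction shows that the $k$-th rows of $\Theta^{-1}L$ and $(\Theta\Omega)^{-1}LM$ are $k$-normal. These matrices are thus bounded with determinant $1$, so their inverses are bounded. ∎

### B. An estimate uniform in the time scales

Let $F=R(A-KC)R^{-1}$, so that $F+F^\top\le-2\nu I$. Put $\gamma=\nu/4$ and
$$\|f\|_t=\sup_{0\le s\le t}e^{-\gamma\ell(t-s)}|f(s)| .$$

**Lemma 3.** The solutions of $\dot\xi=\Omega(F\xi+\zeta)$ satisfy
$$\|\xi\|_t\le c\,\big(e^{-\gamma\ell t}|\xi(0)|+\|\zeta\|_t\big),$$
where $c$ depends only on $F$ and $\nu$.

*Proof:* Split $\xi=(\xi_{\le k},\xi_{>k})$, and put
$$W_k=\omega_k\sum_{l\le k}\xi_l^2/\omega_l,\qquad f_k=|F||\xi_{>k}|+|\zeta| .$$
Then $\xi_k^2\le W_k\le|\xi_{\le k}|^2$, and
$$\dot W_k\le\omega_k\big(-2\nu|\xi_{\le k}|^2+2|\xi_{\le k}|f_k\big)\le\omega_k\big(-\nu W_k+f_k^2/\nu\big).$$
Since $2\gamma\ell\le\nu\omega_k/2$, integration gives $W_k(t)\le e^{-2\gamma\ell t}|\xi(0)|^2+2\|f_k\|_t^2/\nu^2$. Hence
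$$\|\xi_k\|_t\le e^{-\gamma\ell t}|\xi(0)|+c\,(\|\xi_{>k}\|_t+\|\zeta\|_t).$$
We conclude by induction from $k=\kappa$ down to $k=1$. ∎

## V. Proofs of Propositions

### A. Proof of Proposition 1

For $\ell,\rho\ge1$ put $a_\alpha=\ell^{w_\alpha}\rho^{z_\alpha}$ and $\omega_\alpha=a_{\alpha^+}/a_\alpha$. By (3), $a_{i,1}=1$, and the $\omega_\alpha$ are nonincreasing along each chain and at least $\ell$. Moreover
$$a_{\alpha^+}\ge\rho\,a_\beta\qquad(\beta\in E_\alpha). \tag{8}$$

Apply Section IV to each of the $pq$ scalar chains, with a common $\nu$. Assemble the matrices block-diagonally and set $G_\ell=LMK$.

Let $e=x-\hat x$, $\tilde\varphi=\varphi(x,u)-\varphi(\hat x,u)$ and $\xi=RL^{-1}e$. Lemma 2 and the identity $RM=\Omega R$ give
$$\dot\xi=\Omega(F\xi+\zeta),\qquad\zeta=R(LM)^{-1}\tilde\varphi-RKv .$$
By Lemma 2, $|\xi|$ is equivalent to $|\Theta^{-1}e|$. With Assumption 1 and (8),
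$$|(LM)^{-1}\tilde\varphi|\le c\max_\alpha\frac{|\tilde\varphi_\alpha|}{a_{\alpha^+}}\le\frac{c}{\rho}\,|\xi| . \tag{9}$$
So far, all constants are independent of $\rho$.

(a) Insert (9) in Lemma 3, and fix $\rho$ large enough to absorb the term in $\|\xi\|_t$. We get
$$|\Theta^{-1}e(t)|\le c\Big(e^{-\gamma\ell t}|\Theta^{-1}e(0)|+\sup_{[0,t]}|v|\Big). \tag{10}$$
Since $1\le a_\alpha\le c\,\ell^{w_\alpha}$, this proves (a).

(b) Let $x,x'$ be solutions with the same input, and put $e=x-x'$. Then $x'$ solves (4) for the noise $v=-Ce$, so (10) holds. The change $x_{i,k}(t)\mapsto(-1)^{k-1}x_{i,k}(T-t)$ preserves the form (1), the pattern and $\Lambda$. So (10) also holds backwards from time $T$.

Every $t\in[0,T]$ is at distance at least $T/2$ from one end of the interval. Therefore $S=\sup_{[0,T]}|\Theta^{-1}e|$ satisfies
$$S\le c\,\Big(e^{-\gamma\ell T/2}S+\sup_{[0,T]}|Ce|\Big).$$
Taking $\ell T$ equal to a large constant gives (b).

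(c) Take now $\rho=\log\ell$, and
$$\bar A=A,\qquad M_\ell=M,\qquad L_\ell=\ell^{-(\mu+1)/2}L,\qquad N_\ell=\ell^{(\mu+1)/2}I .$$
Lemma 2 gives (O3), and (O4) with $\lambda_\ell\ge c\,\ell$. Inequality (9) gives (O7) with $c_\ell=c/\log\ell$. Finally $|L^{-1}|\le c$, $|L|\le\ell^{\mu+o(1)}$ and $|LM|\le\ell^{\mu+1+o(1)}$. Hence $c\,\ell^{-\mu}I\le\Pi_\ell\le\ell^{\mu+o(1)}I$, and (O5) holds for $d>\mu$ and large $\ell$. ∎

### B. Proof of Proposition 2

All the lower bounds come from the following trajectory.

**Lemma 4.** Suppose Assumption 2 holds, and let $\bar u'>0$. Consider $\Sigma_E$ with complex scalars $x_\alpha$ and $u_{\alpha\beta}$. For each $0<T<1$ it has a smooth solution on $[0,T]$, with a smooth input, such that at all times
$$|u|\le\bar u',\qquad|Cx|\le1,\qquad c^{-1}T^{-w_\alpha}\le|x_\alpha|\le c\,T^{-w_\alpha}. \tag{11}$$
Moreover, if $E_\alpha$ is empty, then either $x_\alpha$ is real, or $\alpha^+$ is a node and $x_{\alpha^+}=\iota\omega x_\alpha$ for some $\omega\ge1$.

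*Proof:* Put $\ell=1/T$ and $\theta=\min\{1,\bar u'/(3n\cdot n!)\}$, and define $\eta\le0$ by $\ell^\eta=\theta$. Let $s_\alpha$ be the slopes of $w(\eta)$. Put $a_\alpha=\ell^{w_\alpha(\eta)}$ and $\omega_\alpha=\ell^{s_\alpha}$. By Lemma 1(i),
$$\theta^{z_\alpha}\ell^{w_\alpha}\le a_\alpha\le\ell^{w_\alpha}.$$
For $\alpha=(i,k)$ define
$$x_\alpha(t)=\begin{cases}\iota^k a_\alpha e^{\iota\omega_\alpha t}&\text{if }s_\alpha>1,\\[2pt] a_\alpha\,(1+\ell t)^{n_i-k}/(n_i-k)!&\text{if }s_\alpha=1 .\end{cases}$$
On $[0,T]$ we have $a_\alpha/n!\le|x_\alpha|\le2a_\alpha$.

If $s_\alpha=s_{\alpha^+}$, then $\dot x_\alpha=x_{\alpha^+}$, and this includes the case of a last node. We set the inputs of that equation to zero.

If $s_\alpha>s_{\alpha^+}$, then $|\dot x_\alpha|=a_{\alpha^+}$. By Lemma 1(ii), some $\beta\in E_\alpha$ has $a_{\alpha^+}=\theta a_\beta$. We put
$$u_{\alpha\beta}=(\dot x_\alpha-x_{\alpha^+})/x_\beta$$
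and set the other inputs of that equation to zero. This input is smooth, and $|u_{\alpha\beta}|\le3\theta\,n!\le\bar u'/n$.

Dividing $x$ by $2\sqrt p$ gives (11). If $E_\alpha$ is empty, Lemma 1(ii) forces $s_\alpha=s_{\alpha^+}$, which gives the last claim. ∎

*Proof of Proposition 2:* Identify $\mathbb C$ with the first two coordinates of $\mathbb R^q$. Lemma 4, with $\bar u'=\bar u/2$, then gives a real solution of $\Sigma_E$ with an admissible input. Comparing it with the zero solution proves the bound on $\Gamma_\alpha$.

The solutions $\pm x$, with noises $\mp Cx$, both produce $y\equiv0$. An observer returns the same estimate for both. So (2) implies
$$|x_\alpha(T)|\le\sigma^De^{-\sigma T}|x(0)|+g_\alpha(\sigma).$$
Choose
$$T=(D+\mu+1)\,\sigma^{-1}\log\sigma . \tag{12}$$
By (11), the first term on the right is at most $c/\sigma$. The left side is at least $c\,(\sigma/\log\sigma)^{w_\alpha}$. ∎

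Since $x$ can be multiplied by any small constant, the bound holds even if (2) is required only for small states and noises.

### C. Proof of Proposition 3

Let $E^-$ be the pattern on the chains of (5) whose only nonempty sets are $E^-_{[j,8]}=\{[j+1,7]\}$, for $j<J$. In this proof $w$ and $\mu$ refer to $E^-$. Put $b_j=w_{[j,1]}$, where $[J+1,1]$ and $[J+2,1]$ are the end points, and let $\Delta_j=b_{j+1}-b_j$.

The weights are concave along each chain, with slopes at least $1$. For $2\le j\le J$, (3) therefore gives
$$b_{j+1}\ge w_{[j,7]}\ge\max\Big\{b_j+6,\ \frac{b_j+3b_{j+2}}4\Big\}.$$
Consequently
$$\Delta_J\ge6,\qquad\Delta_j\ge3\Delta_{j+1}\quad(2\le j<J). \tag{13}$$
As $b_2=0$, we obtain
$$w_{[J,8]}\ge7+\sum_{j=2}^{J-1}6\cdot3^{J-j}=3^J-2 .$$

Take the complex solution $x$ of Lemma 4 for $E^-$, with $\bar u'=\bar u$. We show that $\operatorname{Re}x$ solves (5). Put
$$X_j=(\operatorname{Re}x_{[j,7]},\ \operatorname{Re}x_{[j,8]}).$$
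Since $E^-_{[j,7]}$ is empty, either $x_{[j,7]}$ is real or $\operatorname{Re}x_{[j,8]}=-\omega\operatorname{Im}x_{[j,7]}$ with $\omega\ge1$. In both cases $|X_j|\ge|x_{[j,7]}|>0$.

With $\alpha=[j,8]$ and $\beta=[j+1,7]$, define the smooth real inputs
$$(u_{2j-1},u_{2j})=\operatorname{Re}(u_{\alpha\beta}x_\beta)\,\frac{X_{j+1}}{|X_{j+1}|^2}.$$
This pair has norm at most $|u_{\alpha\beta}|$, and with these inputs $\operatorname{Re}x$ solves (5).

The node $[J,8]$ is last in its chain and $E^-_{[J,8]}$ is empty, so $x_{[J,8]}$ is real. We have thus a real solution with output bounded by $1$, with state bounded by $c\,T^{-\mu}$, and whose component $[J,8]$ is at least $c\,T^{-(3^J-2)}$. We conclude as for Proposition 2. ∎

**Remark 3.** For $J\ge5$, one time scale per output is not enough for (5). Indeed, diagonal scalings by powers of $\ell$ with one time scale per chain correspond to increasing weights which are affine along each chain. By (O7) they must satisfy $w_{\alpha^+}>w_\beta$. The computation leading to (13) then gives $b_4-b_2\ge9(b_6-b_4)>0$, whereas affine weights make these two differences equal.

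### D. Proof of Proposition 4

We first show that a quadratic Lyapunov inequality extends to small complex inputs.

**Lemma 5.** There is $\bar u'\in(0,\bar u]$, depending only on $\bar u$ and on the number of inputs, with the following property. Let $\mathcal X$ be a real subspace, and let $G$ and $Q>0$ be real matrices. Suppose that
$$\operatorname{Re}\,x^*Q(\mathcal A(u)-GC)x\le-\sigma\,x^*Qx \tag{14}$$
for $x\in\mathcal X$ and real $|u|\le\bar u$. Then (14) holds for $x\in\mathcal X+\iota\mathcal X$ and complex $|u|\le\bar u'$.

*Proof:* Let $W(x)=-x^\top Q(A-GC+\sigma I)x$. Each scalar input $u_l$ occupies one entry of $\mathcal A(u)$. Its contribution to $x^*Q\mathcal A(u)x$ is therefore $u_l\overline{f_l(x)}h_l(x)$, where $f_l$ and $h_l$ are linear forms with real coefficients.

Put $\psi_l=f_lh_l$. Taking $u_l=\pm\bar u$ and the other inputs zero gives $\bar u|\psi_l|\le W$ on $\mathcal X$. For $x=x'+\iota x''$ we have
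$$\psi_l(x)=\psi_l(x')-\psi_l(x'')+\tfrac\iota2\big[\psi_l(x'+x'')-\psi_l(x'-x'')\big].$$
By the parallelogram identity for $W$,
$$|\overline{f_l(x)}h_l(x)|=|\psi_l(x)|\le\frac2{\bar u}\big(W(x')+W(x'')\big).$$
So (14) holds as soon as $\sum_l|u_l|\le\bar u/2$. ∎

Below, the solution of Lemma 4 is placed in the first component of each $x_\alpha\in\mathbb C^q$.

*Proof of (a):* We may assume $\mu>0$. Let $\Phi_0$ be the Jacobian of $\Phi$ at $0$, and put $Q=\Phi_0^\top\Pi_\ell^{-1}\Phi_0$. By (O5), $\operatorname{cond}Q\le c\,\lambda_\ell^{2d}$.

Take a real $x\in\ker C$ and put $\varepsilon=L_\ell^{-1}\Phi_0x$. Then $\bar C\varepsilon=N_\ell\bar C\Phi_0x=0$. Linearizing (O7) at the origin and using (O3), we get
$$x^\top Q\mathcal A(u)x\le\varepsilon^\top P\bar A(u)\varepsilon+c_\ell\,\varepsilon^\top P\varepsilon\le-(\nu-c_\ell)\,\varepsilon^\top P\varepsilon .$$
Also $x^\top Qx=\varepsilon^\top PM_\ell^{-1}\varepsilon\le|\varepsilon|^2/\lambda_\ell$. So for large $\ell$, (14) holds on $\ker C$ with $G=0$ and $\sigma=c\,\lambda_\ell$. Normalize $Q$ by $\lambda_{\max}(Q)=1$.

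Let now $x$ be the solution of Lemma 4, with $\bar u'$ from Lemma 5, and let $V=x^*Qx$. The vector $x-C^\top Cx$ lies in $\ker C$ and is within distance $|Cx|\le\min\{1,|x|\}$ of $x$. Applying (14) to it gives, for $\sigma\ge1$,
$$\dot V\le-2\sigma V+c\,\sigma|x| .$$
Hence $V(T)\le e^{-2\sigma T}|x(0)|^2+c\sup|x|$. With (11), this yields
$$\lambda_{\min}(Q)\le c\,(e^{-2\sigma T}+T^\mu).$$
The choice $T=\mu\sigma^{-1}\log\sigma$ gives $\operatorname{cond}Q\ge c\,(\sigma/\log\sigma)^\mu$. Letting $\ell\to\infty$, we obtain $2d\ge\mu$. ∎

*Proof of (b):* We use the two-constants theorem [14, Section 4.3] on a half-disc of radius $r>1$. It says that if an entire function $f$ is bounded by $m_1$ on $[-r,r]$ and by $m_2$ on $\{|\lambda|\le r\}$, then
$$|f(\iota)|\le m_1^{1-\vartheta}m_2^{\vartheta},\qquad\vartheta=\tfrac4\pi\arctan\tfrac1r .$$

Fix $r$ and take $T$ as in (12). Let $(u,x)$ be given by Lemma 4 with the input bound $\bar u'/(1+r)$, where $\bar u'$ comes from Lemma 5. For $\lambda\in\mathbb C$ put $u^\lambda=\operatorname{Re}u+\lambda\operatorname{Im}u$, and let $e^\lambda$ solve
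$$\dot e=(\mathcal A(u^\lambda)-G_\sigma C)e+G_\sigma Cx,\qquad e(0)=0 .$$
The first component $f(\lambda)$ of $e^\lambda_\alpha(T)$ is an entire function of $\lambda$. We have three bounds on it.

- For real $|\lambda|\le r$, the real and imaginary parts of $e^\lambda$ are errors of the observer for the zero solution, with noises bounded by $1$. So $|f(\lambda)|\le2g_\alpha(\sigma)$.
- For complex $|\lambda|\le r$, Lemma 5 gives $|f(\lambda)|\le\sqrt{\operatorname{cond}Q_\sigma}\,|G_\sigma|/\sigma\le\sigma^{2D}$.
- For $\lambda=\iota$, the difference $x-e^\iota$ solves the homogeneous equation. By Lemma 5, $|x(T)-e^\iota(T)|\le\sigma^De^{-\sigma T}|x(0)|\le c/\sigma$. So $|f(\iota)|\ge c\,(\sigma/\log\sigma)^{w_\alpha}$ for large $\sigma$.

It follows that
$$\liminf_{\sigma\to\infty}\frac{\log g_\alpha(\sigma)}{\log\sigma}\ge\frac{w_\alpha-2D\vartheta}{1-\vartheta}.$$
Letting $r\to\infty$ proves the bound.

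Finally, in Section V-A take the constant $\rho$ so large that $|\zeta|\le\nu|\xi|/2$ when $v=0$. Then $V=\xi^\top\Omega^{-1}\xi$ satisfies $\dot V\le-\nu\ell V$. This gives (6) with $\sigma=\gamma\ell$, and the matrices are polynomially bounded by Lemma 2. ∎

### E. Proof of Proposition 5

If $p=1$, the weights $w_{1,k}=k-1$ solve (3). They are the least solution, since all slopes are at least $1$.

*Upper bound.* Let $\delta=\mu+1-w$, which is nonnegative on nodes and end points. Start from a node $\alpha$ with $\delta_\alpha=1$. Go down its chain to the lowest node $\alpha'$ with the same slope, and let $m$ count the nodes from $\alpha'$ to $\alpha$. Since $s_\alpha=\delta_\alpha-\delta_{\alpha^+}\le\delta_\alpha$, we have
$$\delta_{\alpha'}=\delta_\alpha+(m-1)s_\alpha\le m\,\delta_\alpha .$$
If $\alpha'$ is first in its chain, then $\delta_{\alpha'}=\mu+1$ and we stop. Otherwise, Lemma 1(ii) gives a node of lower rank with the same weight as $\alpha'$, and we restart from it.

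Ranks decrease along this path, so the successive counts satisfy $\sum m\le n$. Since $m\le3^{m/3}$ for every positive integer, $\mu+1\le\prod m\le3^{n/3}$.

*Lower bound.* Fix $1<\lambda<3$, and choose $p$ with $2\sum_{l=1}^{p-1}\lambda^{-l}\ge1$. Take $J>p$ groups of three nodes $[j,k]$, where group $j+p$ continues the chain of group $j$. Let $E_{[j,3]}=\{[j+p-1,3]\}$ when $j+p-1\le J$, and let the other sets be empty. The lexicographic order gives Assumption 2.

Define $b_j$ and $\Delta_j$ as in Section V-C. For $p\le j\le J$,
$$b_{j+1}\ge w_{[j,3]}\ge\max\Big\{b_j+2,\ \frac{b_j+2b_{j+p}}3\Big\}.$$
So $\Delta_j\ge2$ and $\Delta_j\ge2(\Delta_{j+1}+\dots+\Delta_{j+p-1})$. The inequality $\Delta_j\ge\lambda^{J-p-j}$ is then clear for $j>J-p$, and follows for smaller $j\ge p$ by downward induction.

Hence $\mu\ge\Delta_p\ge\lambda^{n/3-2p}$ for $n=3J$. Other values of $n$ are obtained by adding isolated nodes. Since $\lambda<3$ is arbitrary, the result follows. ∎

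## VI. Illustration via the Block-Triangular Form

Consider $p\ge2$ chains of lengths $n_i\ge3$. In the *full* pattern, an equation $(i,k)$ with $k<n_i$ may involve all earlier chains and the nodes $(i,1),\dots,(i,k)$. The last equation of each chain may involve every state. This is a structure of the kind studied in [11].

In the *sparse* pattern, the only nonempty sets are $E_{(i,1)}=\{(i-1,n_{i-1})\}$ for $i\ge2$, and $E_{(i,n_i)}=\{(p,n_p)\}$.

### A. Computation of the exponent

For both patterns, and for all patterns in between,
$$\mu=n_1\,(n_p-2)\prod_{i=2}^{p-1}(n_i-1). \tag{15}$$

To see this, put $\bar w=w_{p,n_p}$ and $\delta_i=\bar w-w_{i,n_i}$. For the sparse pattern, (3) gives
$$\bar w\ge n_1\delta_1,\qquad\delta_{i-1}\ge(n_i-1)\delta_i\quad(1<i<p),\qquad\delta_{p-1}\ge n_p-2 .$$
So $\mu$ is at least the product in (15).

Conversely, define $\bar w$ and the $\delta_i$ by equality in these relations. Put $w_{i,1}=0$ and, for $k\ge2$,
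$$w_{i,k}=\bar w-(n_i+1-k)\delta_i\quad(i<p),\qquad w_{p,k}=\bar w-(n_p-k).$$
Then $w_{i,2}=w_{i-1,n_{i-1}}$ for $i\ge2$, and every end point has weight at least $\bar w$. The first slope of each chain is at least $\delta_1$. The other slopes are constant along the chain and lie in $[1,\delta_1]$. So these weights solve (3) for the full pattern, which proves (15).

For example, five chains of length four give $\mu=216$, whereas one chain with the same number of nodes gives $19$.

### B. Scalar chains: an exponential improvement

Take the sparse pattern with all $n_i=3$, so that $\mu=3\cdot2^{p-2}$. For $q\ge2$, Proposition 2 shows that this exponent is optimal for $\Sigma_E$. For $q=1$ it still binds the constant-gain designs of Proposition 4(b). Nevertheless, for $q=1$ and small $T$,
$$\max_\alpha\Gamma_\alpha(T)\le c\,T^{-2p}. \tag{16}$$
So the window observer has an exponent of at most $2p$, and the condition $q\ge2$ cannot be removed from Proposition 2. The reason is that real signals obey the mean value theorem.

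To prove (16), let $e$ be the difference of two solutions, scaled so that $|Ce|\le1$, and put $e_{0,3}=0$. Then
$$|\dot e_{i,1}-e_{i,2}|\le\Lambda|e_{i-1,3}|,\qquad\dot e_{i,2}=e_{i,3},\qquad|\dot e_{i,3}|\le\Lambda|e_{p,3}| .$$
Let $S$ be the larger of $4T^{-2}$ and $\max_i\sup_{[0,T]}|e_{i,3}|$. Integrate the first inequality over a subinterval of length $S^{-1/2}\le T/2$ with one end at $t$. Since $e_{i,2}$ and $e_{i-1,3}$ are $cS$-Lipschitz, we obtain
$$|e_{i,2}(t)|\le\Lambda|e_{i-1,3}(t)|+c\sqrt S . \tag{17}$$

We claim that each subinterval of length $3^{i-p}T$ contains a point where $|e_{i,3}|\le c\sqrt S\,T^{-i}$. This is trivial for $i=0$. Suppose it holds for $i-1$. By (17), the first and last thirds of such an interval contain points where $|e_{i,2}|\le c\sqrt S\,T^{1-i}$. The mean value theorem between these points gives the claim for $i$.

Each $e_{i,3}$ is $\Lambda S$-Lipschitz, so
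$$S\le4T^{-2}+c\sqrt S\,T^{-p}+\Lambda TS .$$
For $\Lambda T\le1/2$ this gives $S\le c\,T^{-2p}$. Together with (17), it proves (16).

## VII. Conclusions

We have examined how far the multi-output observer of [1] can be improved for triangular Lipschitz systems. With non-diagonal scalings it covers every triangular pattern, and a linear program gives its noise exponents. For the associated bilinear systems with vector-valued chains, no observer with polynomial peaking has smaller exponents. With scalar chains, other observers can be exponentially better on some patterns. Even so, two scalar outputs suffice to force an exponent which is exponential in the state dimension.

Two questions remain open. One is the exact exponent over all observers for a general scalar pattern. The other is its largest possible growth when the number of inputs is fixed.
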